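\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}

\title{Adaptive Event-triggered Control With One Random Number For Strict-feedback Systems With Measurable, Almost Everywhere Nonzero Control Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\renewcommand{\abstractname}{Summary}
\begin{abstract}
In this article, we construct an adaptive event-triggered state feedback for strict-feedback systems whose control directions may reverse arbitrarily often. The control coefficients, virtual or actual, scalar or matrix, are unknown measurable and locally bounded functions of time that need only be nonzero (of full row rank) almost everywhere. The nonlinearities are unknown and locally bounded. The controller draws one random number at the start, independently of the coefficients. With probability one, from every initial state, the solution exists for all time, Zeno behavior is excluded, and the output stays in a prescribed envelope. For parametric strict-feedback systems with unit virtual coefficients, bounded time-varying parameters and smooth regressors vanishing at the origin, the whole state decays at any prescribed exponential rate, with a bound that does not depend on the control coefficient. If that coefficient also meets a uniformity condition, as every periodic one does, then the input decays too, the adaptive parameters become constant, and the inter-event times have a positive lower bound. We prove that no deterministic controller handles this class of plants. We also prove that, without uniformity, an event-triggered controller that is almost surely Zeno-free on the class cannot always keep both the state and the input bounded under a constant disturbance.
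\end{abstract}

\section{Introduction}
In event-triggered control, the actuator holds its input until a test on the measured signals calls for a new value, so that the network is used only when needed \cite{Tabuada}. Combined with adaptation, this idea applies to nonlinear plants with unknown parameters \cite{Xing}.

Much recent work allows these parameters to vary quickly. The congelation of variables method \cite{ChenAstolfi} treats strict-feedback systems without restricting the rate of variation. The study in reference \cite{Tan}, which is the starting point of this article, adds event-triggering and estimates the radius of variation online. It assumes that the control coefficient has a known constant sign, stays away from zero and has a known upper bound. An unknown sign can be handled by Nussbaum gains \cite{Nussbaum}, also when the magnitude varies with time \cite{ZChen,Ye}, and unknown constant gain matrices can be handled by a dense search over controllers \cite{Martensson}. Deadzone adaptation copes with unknown bounds on time-varying input coefficients \cite{DADS}. Funnel and prescribed performance control dispense with a model of the nonlinearities \cite{IRS,BR,BIR} and admit event-triggered implementations \cite{Schaa}.

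These designs rely on a control direction that, known or not, stays in place long enough to be exploited. Less is known when it keeps reversing. Extremum seeking tolerates coefficients that cross zero, but it gives semiglobal practical stability and its dither must be fast enough for the plant at hand \cite{SK}. It\^o noise can stabilize regardless of the sign of its coefficient \cite{AMR}, but white noise is not an input that an actuator can hold. Thus the parameters in the feedback path may vary arbitrarily, while the parameter in the input path may not.

Three problems arise in removing this asymmetry: i) how to regulate a plant whose control direction need not be constant on any interval; ii) how to prevent finite escape and Zeno behavior when the reversals occur at unknown, arbitrarily fine time scales; and iii) how to decide when a bounded input, a positive minimum inter-event time and the absence of parameter drift can be retained.

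Our design has three ingredients: (1) each error is probed only inside a moving shell on whose boundary the control vanishes, so that a wrong direction does limited harm however large the gain is; (2) the gain and the frequency of a probe can diverge only at a deadline taken from a fixed countable set; and (3) this set is shifted by one random number, so that almost surely every deadline is a Lebesgue point of the coefficients. Just before such a point the coefficient is nearly constant in the mean, and the probe ends in time. The contributions are as follows:
\begin{itemize}
\item One model-free, Zeno-free event-triggered controller almost surely achieves global prescribed performance of the output, for all measurable, locally bounded coefficients that have full row rank almost everywhere (Theorem \ref{th1}). Under hypotheses that are uniform in time, all states and the input are bounded, the adaptation stops, and there is a positive minimum inter-event time (Theorem \ref{th2}).
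\item For the plant of \cite{Tan}, the hypotheses on the control coefficient are reduced to measurability, local boundedness and $b(t)\neq0$ almost everywhere. Almost surely, the state obeys a global exponential estimate that is the same for all such $b$ (Theorem \ref{th3}).
\item Randomization is necessary, so no deterministic design, whether of Nussbaum, funnel or switching type, can achieve these results (Theorem \ref{th4}). The uniformity hypothesis behind the input bound cannot be dropped either (Theorem \ref{th5}).
\end{itemize}
Section \ref{sec2} gives the model and the triggering rule. The controller is built in Section \ref{sec3} and analyzed in Section \ref{sec4}. Section \ref{sec5} contains examples and the impossibility results, and Section \ref{sec6} concludes.

\textit{Notations:} $|\cdot|$ denotes the Euclidean norm of a vector, the induced norm of a matrix, or the length of an interval. For a matrix $B$, let $\sigma(B)=\min_{|\xi|=1}|B^\top\xi|$. The function $\sigma$ is $1$-Lipschitz and is positive exactly when $B$ has full row rank. In that case $B^+=B^\top(BB^\top)^{-1}$ satisfies $BB^+=\mathrm{Id}$ and $|B^+|=1/\sigma(B)$. Relations involving derivatives hold almost everywhere.

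\section{System description and preliminaries}\label{sec2}
\subsection{Problem formulation}
We study the strict-feedback system
\begin{equation}\label{plant}
\dot x_i=G_i(t,\underline x_i)B_i(t)\,x_{i+1}+f_i(t,\underline x_i),\qquad i=1,\dots,n,\qquad x_{n+1}=u,
\end{equation}
where $x_i\in\R^{m_i}$, $\underline x_i=(x_1,\dots,x_i)$, the state $x=\underline x_n$ is measured, and $x_1$ is the output. The matrices $G_i\in\R^{m_i\times m_i}$ and $B_i\in\R^{m_i\times m_{i+1}}$ and the functions $f_i$ are unknown. Only the dimensions are known. The system of \cite{Tan} is the scalar special case
\begin{equation}\label{plant2}
\dot x_i=x_{i+1}+\phi_i^\top(\underline x_i)\theta(t)\quad(i<n),\qquad
\dot x_n=b(t)u+\phi_n^\top(\underline x_n)\theta(t),
\end{equation}
with $\phi_i$ smooth, $\phi_i(0)=0$, and $\theta$ bounded and measurable.

The designer chooses a $C^1$ envelope $\psi:[0,\infty)\to(0,\infty)$ and a time $t_f>0$, and sets $q(t)=\max\{0,1-t/t_f\}$. The objective is a Zeno-free event-triggered controller such that
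\begin{equation}\label{goal}
|x_1(t)-q(t)x_1(0)|<\psi(t),\qquad t\ge0 .
\end{equation}

\begin{assumption}\label{as1}
The functions $f_i$ and $G_i$ are measurable in $t$ and continuous in $\underline x_i$, and $g_i:=\min_{|\xi|=1}\xi^\top G_i\xi>0$. Moreover, $f_i$, $G_i$ and $1/g_i$ are bounded on bounded sets of $(t,\underline x_i)$.
\end{assumption}

\begin{assumption}\label{as2}
Each $B_i$ is measurable and locally bounded, and $\sigma(B_i(t))>0$ for almost every $t$.
\end{assumption}

\begin{definition}
A time $T>0$ is a \emph{regular point} of $B$ if $r^{-1}\int_{T-r}^{T}|B(t)-\bar B|\,dt\to0$ as $r\downarrow0$, for some matrix $\bar B$ with $\sigma(\bar B)>0$. The function $B$ is \emph{uniformly regular} if it is bounded and
\begin{align}
&\mu(h):=\sup_{t\ge0,\ 0\le r\le h}\int_t^{t+1}|B(s+r)-B(s)|\,ds\to0\quad\text{as }h\downarrow0,\label{U1}\\
&\inf_{t\ge0}\int_t^{t+\ell}\sigma(B(s))\,ds>0\quad\text{for every }\ell>0.\label{U2}
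\end{align}
\end{definition}

Under Assumption \ref{as2}, almost every $T$ is a regular point of every $B_i$, by the Lebesgue differentiation theorem. The next assumption refers to an index $j\le n$ and is not needed for \eqref{goal}.

\begin{assumption}\label{as3}
The functions $\psi$ and $\dot\psi/\psi$ are bounded. For each $i\le j$, $B_i$ is uniformly regular, and for every $R>0$ the functions $f_i/\psi$, $G_i$ and $1/g_i$ are bounded on $\{(t,\underline x_i):|\underline x_i|\le R\psi(t)\}$.
\end{assumption}

\begin{remark}\label{rem1}
None of the bounds above is known to the controller. Under Assumption \ref{as2}, conditions \eqref{U1} and \eqref{U2} hold automatically when $t$ is confined to a bounded range, since translation is continuous in $L^1$. They only prevent $B$ from deteriorating as $t\to\infty$. In particular, every periodic or eventually periodic $B$ satisfying Assumption \ref{as2} is uniformly regular. So is every bounded $B$ with $\inf\sigma(B)>0$ and uniformly bounded variation on unit intervals. The coefficients admitted in \cite{Tan} correspond to $G_n=|b|$ and $B_n\equiv\pm1$. Since $B_n$ may be rectangular, the model also covers redundant actuators that fail, recover and reverse infinitely often.
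\end{remark}

The following lemma takes the place of the usual Nussbaum lemma.

\begin{lemma}\label{lem1}
Let $y:[s_0,s_1]\to(-1,1)$ be absolutely continuous and satisfy
\begin{equation}\label{ric}
\dot y\le-1+a(t)(1-y^2),
\end{equation}
where $|a|\le\Lambda$ and $\Lambda\ge1$. Then $\int_Ja\,dt\ge-\log(8\Lambda)$ for every interval $J\subset[s_0+\frac1{2\Lambda},s_1-\frac1{2\Lambda}]$.
\end{lemma}
\begin{proof}
Wherever $|y|>1-\frac1{4\Lambda}$, we have $1-y^2\le\frac1{2\Lambda}$ and hence $\dot y\le-\frac12$. Let $t\in[s_0+\frac1{2\Lambda},s_1-\frac1{2\Lambda}]$. If $y(t)<-1+\frac1{4\Lambda}$, then $y$ keeps decreasing and $y(t+\frac1{2\Lambda})<-1$. If $y(t)>1-\frac1{4\Lambda}$, the same argument backward in time gives $y(t-\frac1{2\Lambda})>1$. Both are impossible, so $|\operatorname{artanh}y(t)|\le\frac12\log(8\Lambda)$. Now integrate $\frac{d}{dt}\operatorname{artanh}y\le a$ over $J$.
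\end{proof}

\subsection{Event-triggering mechanism}
Let $u_e$ be the designed input and let $\gamma>0$. The actuator receives
\begin{align}
u(t)&=u_e(t_k),\qquad t\in[t_k,t_{k+1}),\label{et1}\\
t_{k+1}&=\inf\{t>t_k:|u_e(t)-u_e(t_k)|\ge\gamma\psi(t)\},\qquad t_1=0.\label{et2}
\end{align}
For constant $\psi$ this is the fixed-threshold rule used in \cite{Xing,Tan}.

\section{Event-triggered controller design}\label{sec3}
The controller is a cascade of $n$ probing units. We define one unit, establish its properties, and then connect the units. All of them use the same \emph{seed} $\omega$, which is drawn once from the uniform distribution on $[0,1]$.

\subsection{Adaptive probing with random deadlines}\label{sec31}
A unit maps a continuous signal $z(t)\in\R^m$ with $z(0)=0$ to a signal $\alpha(t)\in\R^{m'}$. Fix a sequence $Q_1,Q_2,\dots$ in the sphere $S=\{Q\in\R^{m'\times m}:|Q|=1\}$ with the following property: for each $\delta>0$ there is an integer $N(\delta)$ such that any $N(\delta)$ consecutive terms come within $\delta$ of every point of $S$. For $m=m'=1$, take $Q_l=(-1)^l$. In general, take a dense sequence $P_0,P_1,\dots$ in $S$ and put $Q_l=P_r$, where $2^r$ is the largest power of $2$ dividing $l$.

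The unit has two integer adaptive parameters $p$ and $\kappa$, both initially $1$. Put
\[
\Delta_p=2^{-p-2},\qquad\tau_p=4^{-p}.
\]
The unit is either idle, with $\alpha=0$, or running a \emph{trial}. It is idle at $t=0$.

\emph{Start.} A trial starts as soon as the unit is idle and $|z|\ge\frac12$. Call this time $s$. The \emph{deadline} $T$ of the trial is the unique point of $\omega+\tau_p\mathbb Z$ in $[s+\tau_p,s+2\tau_p)$. Let $L=T-s$, so that $\tau_p\le L<2\tau_p\le\frac12$.

\emph{Probing.} During the trial, define
\begin{equation}\label{ydef}
\rho=\frac{T-t}{L},\qquad \chi=\kappa\Big(\frac1\rho-1\Big),\qquad
y=\frac{|z(t)|-|z(s)|}{\Delta_p}-\frac{1-\sqrt\rho}{2},
\end{equation}
and, with $\dot\chi=\kappa/(L\rho^2)$, apply
\begin{equation}\label{alpha}
\alpha=\Delta_p\,w\,(1-y^2)\,Q\,\hat z,\qquad w=\dot\chi^2|\sin\chi|,\qquad Q=Q_{1+\lfloor\chi/\pi\rfloor},\qquad\hat z=\frac z{|z|}.
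\end{equation}

\emph{End and adaptation.} The trial ends at the first time $t<T$ at which $|y|=1$. The exit is \emph{outward} if $y=1$ and \emph{inward} if $y=-1$. At that time,
\begin{equation}\label{adapt}
p\leftarrow p+1\ \text{ if the exit is outward},\qquad\kappa\leftarrow\kappa+1\ \text{ if }\rho<1/\kappa .
\end{equation}
The unit then becomes idle, and a new trial starts at once if $|z|\ge\frac12$.

We call the unit \emph{well defined} on $[0,t^*)$ if every compact subinterval meets only finitely many trials and no trial lasts until a deadline $T<t^*$.

\begin{lemma}\label{lem2}
If the unit is well defined on $[0,t^*)$, then $|z|\le\frac78$ there, $|z|\ge\frac38$ during trials, and $\alpha$ is continuous. A trial with an inward exit lowers $|z|$ by at least $\Delta_p/2$. A trial with an outward exit raises $|z|$ by at most $3\Delta_p/2$.
\end{lemma}
\begin{proof}
By \eqref{ydef}, $|z(t)|-|z(s)|=\Delta_p\big(y+\frac{1-\sqrt\rho}2\big)\in[-\Delta_p,\frac32\Delta_p]$ during a trial. This gives the statements on exits and, as $\Delta_p\le\frac18$, the lower bound. A trial starts either with $|z|=\frac12$ or where the previous one ended. Since each outward exit increases $p$, induction gives $|z(s)|\le\frac12+\frac32\sum_{l=1}^{p-1}\Delta_l$. Hence $|z|\le\frac12+\frac32\sum_{l\ge1}\Delta_l=\frac78$. Finally, $\alpha$ vanishes at the start of a trial, at its end, and whenever $Q$ changes.
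\end{proof}

The bound on $z$ is therefore built into the logic. What has to be proved is that the unit remains well defined.

\subsection{Termination of the trials}
In this subsection the unit is well defined on $[0,t^*)$, and $z$ is locally absolutely continuous and satisfies, for some constant $c\ge1$,
\begin{equation}\label{H}
\dot z=G(t)B(t)\alpha+d(t),\qquad|G|,\,|B|,\,|d|\le c,\qquad\xi^\top G\xi\ge|\xi|^2/c\quad\forall\xi .
\end{equation}
The signals $G$ and $d$ may depend in any way on the seed and on the trajectory. During a trial,
\begin{equation}\label{ydot}
\dot y=\frac{\hat z^\top d}{\Delta_p}-\frac1{4L\sqrt\rho}+a\,(1-y^2),\qquad a=w\,\hat z^\top GBQ\hat z .
\end{equation}
For a trial and a number $\rho_0\in(0,1]$, let
\[
I=\{t:\rho_0/2\le\rho\le\rho_0\},\qquad\nu=\frac{\kappa}{L\rho_0^2},
\]
and let $I'$ be the middle half of $I$, so that $|I'|=L\rho_0/4$. By \eqref{ydot}, inequality \eqref{ric} holds for $\rho\le\rho_0$ provided that
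\begin{equation}\label{speed}
\frac1{4L\sqrt{\rho_0}}\ge\frac c{\Delta_p}+1 .
\end{equation}
Call an interval $J$ \emph{$(\eta,\varepsilon)$-flat} if there is a matrix $\bar B$ with $|\bar B|\le c$, $\sigma(\bar B)\ge\eta$ and $\int_J|B-\bar B|\,dt\le\varepsilon|J|$.

\begin{lemma}\label{lem3}
For every $c\ge1$ and $\eta>0$ there are an integer $N\ge1$ and numbers $\varepsilon,\nu_*>0$ with the following property. If \eqref{speed} holds, $\nu\ge\nu_*$, and $I'$ contains an $(\eta,\varepsilon)$-flat interval of length $h=(N+1)\pi/\nu$, then the trial cannot be running throughout $I$.
\end{lemma}
\begin{proof}
Take $\delta=\eta/(2c^3)$, $N=N(\delta)$ and $\varepsilon=\eta/(32\pi c^2(N+1))$. Choose $\nu_*\ge1$ such that $\eta\nu/(2c)>\log(128c^2\nu^2)$ for all $\nu\ge\nu_*$. Suppose that $|y|<1$ throughout $I$. On $I$ we have $\nu\le\dot\chi\le4\nu$, so $w\le16\nu^2$ and $|a|\le\Lambda:=16c^2\nu^2$.

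Let $J$ be the flat interval, with matrix $\bar B$, and put $Q^*=-\sigma(\bar B)\bar B^+$. Then $Q^*\in S$ and $\bar BQ^*=-\sigma(\bar B)\mathrm{Id}$. The phase $\chi$ advances by at least $(N+1)\pi$ on $J$, so $J$ contains $N$ consecutive intervals between zeros of $\sin\chi$. On one of them, say $J_0$, we have $|Q-Q^*|\le\delta$. Writing $BQ=\bar BQ^*+\bar B(Q-Q^*)+(B-\bar B)Q$, we obtain on $J_0$
\[
\hat z^\top GBQ\hat z\le-\frac\eta c+c^2\delta+c|B-\bar B|=-\frac\eta{2c}+c|B-\bar B| .
\]
Moreover $\int_{J_0}w\,dt=\int\dot\chi\,|\sin\chi|\,d\chi\ge2\nu$. Therefore
\[
\int_{J_0}a\,dt\le-\frac{\eta\nu}c+16\nu^2c\,\varepsilon h=-\frac{\eta\nu}{2c}<-\log(8\Lambda).
\]
The distance from $I'$ to either end of $I$ is $|I'|/2\ge\pi/\nu\ge1/(2\Lambda)$. This contradicts Lemma \ref{lem1}.
\end{proof}

\begin{lemma}\label{lem4}
Under \eqref{H}, the following statements hold.
\begin{itemize}
\item[(a)] Let $t^*<\infty$ and let every deadline be a regular point of $B$. Then there are finitely many trials, a trial that runs up to $t^*$ has its deadline after $t^*$, and $\alpha$ and $z$ are Lipschitz on $[0,t^*)$.
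\item[(b)] Let $t^*=\infty$ and let $B$ be uniformly regular. Then $p$ and $\kappa$ are eventually constant, and $\alpha$ and $\dot\alpha$ are bounded.
\item[(c)] Let $t^*=\infty$ and $B\equiv\mathrm{Id}$. Then $\alpha$ and $\dot\alpha$ have bounds that depend only on $c$ and the sequence $(Q_l)$.
\end{itemize}
\end{lemma}
\begin{proof}
We begin with three observations.

First, $p$ is bounded in terms of $c$. Choose $p_*\ge1$ with $4^p/8\ge2^{p+2}c+1$ for all $p\ge p_*$. For such $p$, \eqref{speed} holds with $\rho_0=1$, so \eqref{ric} holds during the whole trial. Since $a$ is bounded up to any exit time, $\dot y\le-\frac12$ just before an exit, and the exit cannot be outward. Hence $p\le p_*$ at all times.

Second, suppose that $\kappa\le\bar\kappa$ and $\rho\ge\underline\rho>0$ during a trial. As $L\ge\tau_{p_*}$, the quantities $\dot\chi$, $\ddot\chi$ and $\alpha$ are bounded. Then so are $\dot z$ by \eqref{H}, $\dot y$ by \eqref{ydot}, and $d\hat z/dt$ because $|z|\ge\frac38$. The matrix $|\sin\chi|\,Q$ is $1$-Lipschitz in $\chi$. Thus, during that trial,
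\begin{equation}\label{lip}
|\alpha|+|\dot\alpha|\le C(c,\bar\kappa,\underline\rho).
\end{equation}

Third, if $h\le|I'|$, then consecutive intervals of length $h$ laid in $I'$ from its left end cover an interval of length at least $|I'|/2$. We call these intervals tiles.

(a) In total, $|z|$ rises by at most $ct^*$ during idle periods and by at most $\frac38$ in trials with an outward exit. Each trial with an inward exit lowers it by at least $\Delta_{p_*}/2$. There are fewer than $p_*$ outward exits, so the number of trials is finite.

Suppose that the last trial runs up to $t^*$ and has deadline $T=t^*$. Let $\bar B$ be the matrix associated with the regular point $T$. It is a limit of averages of $B$ to the left of $T$, so $|\bar B|\le c$. Take $N,\varepsilon,\nu_*$ from Lemma \ref{lem3} with $\eta=\sigma(\bar B)$, and let $\rho_0\downarrow0$. Then \eqref{speed} eventually holds, $\nu\to\infty$ and $h=O(\rho_0^2)$, whereas $|I'|=L\rho_0/4$ and
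\[
\int_{I'}|B-\bar B|\,dt\le\int_{T-L\rho_0}^T|B-\bar B|\,dt=o(\rho_0).
\]
For small $\rho_0$, some tile is therefore $(\eta,\varepsilon)$-flat, which contradicts Lemma \ref{lem3}. So $\rho$ is bounded away from zero in each of the finitely many trials, and \eqref{lip} and \eqref{H} give the Lipschitz property.

(b) Consider the trials that start after $p$ has reached its final value. Fix $\rho_0$ such that \eqref{speed} holds for all $L<2\tau_p$, and put $\ell=\tau_p\rho_0/8\le|I'|/2$. Let $2\eta$ be the infimum in \eqref{U2} for this $\ell$, and take $N,\varepsilon,\nu_*$ from Lemma \ref{lem3}. Since $\nu\ge\kappa$, we have $h\le(N+1)\pi/\kappa$ for every trial.

For a tile $J$, let $B_J$ be the mean of $B$ over $J$ and let $o_J=\int_J|B-B_J|\,dt$. Then
\[
\sum_Jo_J\le\frac1h\sum_J\int_J\int_J|B(t)-B(t')|\,dt\,dt'
\le\frac2h\int_0^h\int_{I'}|B(t+r)-B(t)|\,dt\,dr\le2\mu(h).
\]
If $J$ is not flat, then either $\sigma(B_J)<\eta$, in which case $\int_J\sigma(B)\le\eta|J|+o_J$, or $o_J>\varepsilon|J|$, in which case $\int_J\sigma(B)\le c\,o_J/\varepsilon$. The tiles cover an interval of length between $\ell$ and $1$. If none of them is flat, summation gives
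\[
2\eta\le\eta+2(1+c/\varepsilon)\mu(h),
\]
which fails for small $h$ by \eqref{U1}.

Hence there is $\kappa_*\ge2/\rho_0$ such that every trial under consideration with $\kappa\ge\kappa_*$ ends with $\rho\ge\rho_0/2\ge1/\kappa$. By \eqref{adapt}, $\kappa$ is then no longer increased, so it reaches a final value $\kappa_\infty$. Again by \eqref{adapt}, all but finitely many trials have $\rho\ge1/\kappa_\infty$ throughout, and the remaining ones end before their deadlines. Now apply \eqref{lip}.

(c) Every interval is $(1,\varepsilon)$-flat. Take $N$ and $\nu_*$ for $\eta=1$, and choose $\rho_0\in(0,1]$ with
\[
\frac1{2\sqrt{\rho_0}}\ge\frac c{\Delta_{p_*}}+1,\qquad\rho_0^{-2}\ge\nu_*,\qquad4(N+1)\pi\rho_0\le1 .
\]
Then \eqref{speed}, $\nu\ge\nu_*$ and $h\le|I'|$ hold for every trial. By Lemma \ref{lem3}, every trial ends with $\rho\ge\rho_0/2$. Thus $\kappa\le1+2/\rho_0$, and \eqref{lip} applies.
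\end{proof}

\subsection{Recursive design and controller generation}
Put $\alpha_0=0$ and introduce the coordinates
\begin{equation}\label{zi}
z_i=\frac{x_i-q(t)x_i(0)}{\psi(t)}-\alpha_{i-1},\qquad i=1,\dots,n+1 .
\end{equation}

\textit{Step 1}: Feed $z_1$ to a unit with output $\alpha_1\in\R^{m_2}$. Note that $z_1(0)=0$ and $\alpha_1(0)=0$.

\textit{Step $i$ $(i=2,\dots,n-1)$}: The signal $z_i$ is continuous by Lemma \ref{lem2}, and $z_i(0)=0$. Feed it to a unit with output $\alpha_i\in\R^{m_{i+1}}$ and its own parameters $p_i$, $\kappa_i$.

\textit{Step $n$}: Obtain $\alpha_n$ from $z_n$ in the same way, and apply \eqref{et1}--\eqref{et2} with
\begin{equation}\label{ue}
u_e=\psi\,\alpha_n .
\end{equation}

Since $u(0)=0$, the last coordinate $z_{n+1}=(u-u_e)/\psi$ is the normalized sampling error, and $|z_{n+1}|\le\gamma$. Differentiating \eqref{zi} gives, for $i=1,\dots,n$,
\begin{align}
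\dot z_i&=G_iB_i\alpha_i+d_i,\label{zdot}\\
d_i&=G_iB_i\Big(z_{i+1}+\frac{q\,x_{i+1}(0)}\psi\Big)+\frac{f_i-\dot q\,x_i(0)}\psi-\frac{\dot\psi}\psi(z_i+\alpha_{i-1})-\dot\alpha_{i-1}.\label{di}
\end{align}

\begin{remark}
Several ingredients have precedents. The cascade of normalized errors, in which virtual controls are never differentiated by the controller, follows \cite{BR}. Growing oscillatory gains come from \cite{Nussbaum}, the dense sequence of matrices from \cite{Martensson}, and chirps that diverge at a given time appear in prescribed-time extremum seeking \cite{YK}. The moving shell and the randomly shifted deadlines are the new elements.
\end{remark}

\section{Stability analysis}\label{sec4}
A \emph{solution} on $[0,t^*)$ is a locally absolutely continuous $x$ that satisfies \eqref{plant}, along which all units are well defined and every compact subinterval contains finitely many events. A solution on $[0,\infty)$ is therefore free of Zeno behavior, both in the transmissions and in the internal logic. Uniqueness is not assumed. Define
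\[
\mathcal N=\{\omega\in[0,1]:\text{some positive element of }\omega+\mathbb Q\text{ is not a regular point of some }B_i\}.
\]

\begin{theorem}\label{th1}
Let Assumptions \ref{as1} and \ref{as2} hold, and apply the controller of Section \ref{sec3} to system \eqref{plant}. The set $\mathcal N$, which depends only on $B_1,\dots,B_n$, has measure zero. For every seed $\omega\notin\mathcal N$ and every initial state, a solution exists, every maximal solution is defined on $[0,\infty)$, and \eqref{goal} holds.
\end{theorem}
\begin{proof}
The set $\mathcal N$ is contained in a countable union of translates of a null set. Let $\omega\notin\mathcal N$. Every deadline is a positive element of $\omega+\mathbb Q$, and hence a regular point of all $B_i$.

Between events the plant has a constant input, so Carath\'eodory's theorem gives a solution near $t=0$. Consider a maximal solution on $[0,t^*)$. By Lemma \ref{lem2} and \eqref{et2},
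\begin{equation}\label{apriori}
|z_i|\le\tfrac78\quad(i\le n),\qquad|z_{n+1}|\le\gamma .
\end{equation}
Suppose that $t^*<\infty$. We show by induction that each $\alpha_i$ is Lipschitz on $[0,t^*)$. This is clear for $\alpha_0$. If it holds for $\alpha_0,\dots,\alpha_{i-1}$, then $\underline x_i$ is bounded by \eqref{zi} and \eqref{apriori}. Hence $f_i$, $G_i$, $1/g_i$ and $B_i$ are bounded along the solution, and so is $d_i$ by \eqref{di}. Thus \eqref{zdot} has the form \eqref{H}, and Lemma \ref{lem4}(a) completes the induction. That lemma also shows that $z_i$ is Lipschitz, that each unit runs finitely many trials, and that any trial still running has its deadline after $t^*$.

Consequently $x$ and $u_e$ are Lipschitz on $[0,t^*)$. The threshold $\gamma\psi$ has a positive minimum on $[0,t^*]$, so there are finitely many events. Extend the signals to $t^*$ by continuity and carry out the transitions due at $t^*$. These are at most one end and one start of a trial in each unit, and one event. They do not change $\alpha_i$ or $z_i$ for $i\le n$. Afterwards each unit is either idle with $|z_i|<\frac12$, or in a trial with $|y|<1$ and $T>t^*$, and $|u-u_e|<\gamma\psi$. These strict inequalities persist for a short time, so Carath\'eodory's theorem extends the solution beyond $t^*$. This contradiction proves $t^*=\infty$. Finally, \eqref{goal} follows from $|z_1|\le\frac78$.
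\end{proof}

\begin{theorem}\label{th2}
In addition to the hypotheses of Theorem \ref{th1}, let Assumption \ref{as3} hold for some $j\le n$, and let $\omega\notin\mathcal N$. Along every maximal solution, $p_i$ and $\kappa_i$ are eventually constant for $i\le j$, and there is a constant $C$ such that
\[
|x_i(t)|\le C\psi(t),\qquad t\ge0,\quad i=1,\dots,j+1 .
\]
If $j=n$, then $|u(t)|\le C\psi(t)$ and $\inf_k(t_{k+1}-t_k)>0$. The constants may depend on the solution.
\end{theorem}
\begin{proof}
Suppose that $\alpha_0,\dots,\alpha_{i-1}$ and their derivatives are bounded on $[0,\infty)$, where $i\le j$. The functions $q/\psi$ and $\dot q/\psi$ are bounded, since they vanish after $t_f$. By \eqref{zi} and \eqref{apriori}, $|\underline x_i|\le R\psi$ for some $R$. Assumption \ref{as3} and \eqref{di} then show that \eqref{zdot} satisfies \eqref{H} on $[0,\infty)$. By Lemma \ref{lem4}(b), $p_i$ and $\kappa_i$ are eventually constant and $\alpha_i$, $\dot\alpha_i$ are bounded. Induction and \eqref{zi} give the bounds on $x_1,\dots,x_{j+1}$.

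Let $j=n$. Between events, $\dot z_{n+1}=-(\dot\psi/\psi)(z_{n+1}+\alpha_n)-\dot\alpha_n$, which is bounded by some $C'>0$. From one event to the next, $|z_{n+1}|$ goes from $0$ to $\gamma$. Hence $t_{k+1}-t_k\ge\gamma/C'$.
\end{proof}

For system \eqref{plant2}, scaling the envelope by the initial state gives a stability estimate for the whole state.

\begin{theorem}\label{th3}
Consider system \eqref{plant2} with $|\theta(t)|\le\bar\theta$, where $\bar\theta$ and the $\phi_i$ are unknown. Given $\lambda>0$, use the controller of Section \ref{sec3} with $\psi(t)=|x(0)|e^{-\lambda t}$, and put $u\equiv0$ if $x(0)=0$. There is a nondecreasing function $K$, depending only on $\bar\theta$, the $\phi_i$ and the design constants, with the following property. For every measurable, locally bounded $b$ with $b(t)\ne0$ almost everywhere, for almost every seed, and for every initial state, the solution exists on $[0,\infty)$ and
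\begin{equation}\label{KL}
|x(t)|\le K(|x(0)|)\,|x(0)|\,e^{-\lambda t},\qquad t\ge0 .
\end{equation}
Suppose in addition that $b$ is the product of a uniformly regular function and a measurable function lying between two positive constants. Then also $u(t)=O(e^{-\lambda t})$, all adaptive parameters are eventually constant, and the inter-event times have a positive lower bound.
\end{theorem}
\begin{proof}
If $x(0)=0$, then $x\equiv0$. Let $0<|x(0)|\le r$ and $\omega\notin\mathcal N$. Theorem \ref{th1} gives existence on $[0,\infty)$. We have
\[
\frac{|q\,x_i(0)|}\psi\le e^{\lambda t_f},\qquad\frac{|\dot q\,x_i(0)|}\psi\le\frac{e^{\lambda t_f}}{t_f},\qquad\frac{\dot\psi}\psi=-\lambda,\qquad\psi\le r .
\]
Call a bound uniform if it depends only on $r$, $\bar\theta$, the regressors and the design constants. Let $i\le n-1$, and suppose that $\alpha_0,\dots,\alpha_{i-1}$ and their derivatives have uniform bounds. Then $|\underline x_i|\le R\psi\le Rr$ with a uniform $R$. Since $\phi_i$ vanishes at the origin and is Lipschitz on the ball of radius $Rr$, the term $\phi_i^\top\theta/\psi$ has a uniform bound. By \eqref{di} and \eqref{apriori}, so does $d_i$. As $G_i=B_i=1$, Lemma \ref{lem4}(c) gives uniform bounds on $\alpha_i$ and $\dot\alpha_i$.

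By induction and \eqref{zi}, $|x|/\psi$ has a uniform bound. Neither $b$ nor $\alpha_n$ has entered this argument. Taking for $K(r)$ the least such bound proves \eqref{KL}. The last assertion follows from Theorem \ref{th2} with $j=n$, the two factors of $b$ serving as $B_n$ and $G_n$.
\end{proof}

\begin{remark}
Only the $B_i$ must be chosen independently of the seed. The nonlinearities, the parameter $\theta$, the factors $G_i$ and the initial state may all be chosen with knowledge of it. If each $B_i$ has a left limit of full row rank at every $t>0$, then $\mathcal N$ is empty and any fixed seed works. By Remark \ref{rem1}, this includes the coefficients admitted in \cite{Tan}.
\end{remark}

\section{Examples and counterexamples}\label{sec5}
Consider the plant $\dot x_1=x_2+\theta(t)x_1^2$, $\dot x_2=b(t)u$ simulated in \cite{Tan}, with any bounded measurable $\theta$ and one of the following coefficients:
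\begin{itemize}
\item $b(t)=\sin t$, which crosses zero forever;
\item a periodic $b$ with values $\pm1$ that takes each value on a set of positive measure in every interval;
\item $b(t)=e^{-t^2}\sin(e^t)$, which fades while reversing ever faster.
\end{itemize}
By Theorem \ref{th3}, the same controller almost surely gives the same estimate \eqref{KL} in all three cases. In the first two, the input also decays exponentially and there is a positive minimum inter-event time.

To state what cannot be done, we use a general notion of controller. A \emph{randomized controller} has a probability space of seeds. For each seed, it assigns to every continuous path $x$ on an interval $[0,t')$ a lifetime $Z\in(0,t']$ and a measurable input $u$ on $[0,Z)$ that is bounded on compact subintervals. The lifetime accounts for the escape of internal states and the accumulation of events. The assignment is causal: whether $t<Z$, and if so the input on $[0,t]$, depend only on the seed and on $x|_{[0,t]}$. All quantities used below are assumed measurable in the seed. A closed-loop solution on $[0,t')$ is a path with $Z=t'$ that satisfies the plant equation.

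The controller is \emph{deterministic} if there is only one seed. It is \emph{event-triggered} if $u$ is right-continuous and constant between causally determined events, of which finitely many lie in each compact subinterval of $[0,Z)$.

\begin{theorem}\label{th4}
Consider $\dot x=\theta(t)x^2+b(t)u$ with $x(0)=1$. For every randomized controller and every $\epsilon>0$, there is a smooth $b:[0,\infty)\to[0,1]$, equal to $1$ on $[2,\infty)$, such that:
\begin{itemize}
\item[(a)] the zero set of $b$ is nowhere dense and has measure less than $\epsilon$;
\item[(b)] for each seed in a set of positive probability, there is a bounded measurable $\theta$ for which a maximal closed-loop solution ends no later than $t=1$.
\end{itemize}
If some seed has positive probability, in particular if the controller is deterministic, then $b$ can be chosen with exactly one zero.
\end{theorem}
\begin{proof}
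Feed the path $x(t)=1/(1-t)$, $0\le t<1$, to the controller. Let $Z\le1$ and $u$ be its lifetime and its response. We first choose a compact set $F\subset(0,1]$ with $\mathbb P(Z\in F)>0$. If the law of $Z$ has an atom, as it does when some seed has positive probability, let $F$ be that point. Otherwise, take an interval of length less than $\epsilon$ that has positive mass under this law and remove its rational points. By inner regularity, the remainder has a compact subset $F$ of positive mass, and $F$ is nowhere dense.

Let $X_l=\sup\{|u(t)|:0\le t\le Z-1/l\}$, with $\sup\emptyset=0$. Each $X_l$ is finite, so we can choose $1\le M_1\le M_2\le\cdots$ with $\mathbb P(X_l>M_l)\le2^{-l}$. Choose a smooth $b$ with values in $[0,1]$ that vanishes exactly on $F$, equals $1$ on $[2,\infty)$, and satisfies
\[
b(t)\le1/M_{l+1}\quad\text{whenever }\operatorname{dist}(t,F)\le1/l,\qquad l\ge2 .
\]
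Such a function is obtained by weighting a partition of unity on the complement of $F$ with sufficiently small positive constants, and joining the result to $1$ on $[\frac32,2]$.

By the Borel--Cantelli lemma, almost every seed with $Z\in F$ has $X_l\le M_l$ for all large $l$. For such a seed, $|bu|\le1$ when $\frac1{l+1}\le Z-t\le\frac1l$ and $l$ is large. Hence $bu$ is bounded on $[0,Z)$. Put $\theta=1-bu/x^2$ on $[0,Z)$ and $\theta=1$ afterwards. Then $\theta$ is bounded, and $x$ is a closed-loop solution on $[0,Z)$.

This solution cannot be extended. If $Z=1$, it escapes. If $Z<1$, any continuous extension agrees with $x$ on $[0,Z]$, so by causality its lifetime is again $Z$.
\end{proof}

\begin{remark}
With one zero, this plant satisfies Assumptions \ref{as1} and \ref{as2}, and $b$ is uniformly regular. So no deterministic controller, and no controller with countably many seeds, can guarantee even the existence of solutions for all time under the hypotheses of Theorems \ref{th1}--\ref{th3}. The general case shows that Theorem \ref{th1}, with its exceptional set independent of the $f_i$, cannot be extended to all coefficients with a nowhere dense zero set of small positive measure.

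Against a deterministic event-triggered controller, no zero is needed. Take $\theta\equiv1$ and choose $b=\pm1$ after each event so that $bu\ge0$. Then $\dot x\ge x^2$, and the solution ends by $t=1$. The resulting $b$, continued by $1$, is a fixed measurable function of time.
\end{remark}

The last result concerns Theorem \ref{th2} with $\psi\equiv1$ and the plant $\dot x=1+b(t)u$. The choice $b=e^{-t}$ shows that \eqref{U2} cannot be dropped. Neither can \eqref{U1}.

\begin{theorem}\label{th5}
Consider $\dot x=1+b(t)u$ with $x(0)=0$. Suppose that a randomized event-triggered controller almost surely produces a solution on $[0,\infty)$ for every measurable $b$ with values $\pm1$. Then there is such a $b$, with finitely many jumps on bounded intervals, for which almost surely $x$ or $u$ is unbounded.
\end{theorem}
\begin{proof}
The solution is determined event by event, and up to time $t$ it depends only on the seed and on $b|_{[0,t)}$. We define $b$ successively on $[M-1,M)$ for $M=1,2,\dots$. Let $u^M$ be $u$ clipped to $[-M,M]$, and let $\epsilon=M^{-6}$.

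Divide $[M-1,M)$ from left to right into cells $J=[s_J,\min\{s_J+h,M\})$, starting with $h=\epsilon$. On each cell, $b$ will be a constant $b_J=\pm1$. When $b$ has been defined up to $s_J$, the random variables $u^M(s_J)$ and
\[
Y_J=\sum_{J'}b_{J'}\,|J'|\,u^M(s_{J'})
\]
are determined, where the sum runs over the earlier cells of $[M-1,M)$. Choose $b_J$ so that $b_J\,\mathbb E[Y_J\,u^M(s_J)]\le0$. This is the classical greedy rule for balancing vectors: adding the term for $J$ increases the second moment of the sum by at most $M^2|J|^2$. Call $J$ \emph{busy} if an event occurs in its interior with probability at least $\epsilon$. After each busy cell, halve $h$.

Suppose that there are infinitely many busy cells in $[M-1,M)$. Continue $b$ by $1$ beyond their accumulation point. For this measurable $b$, the reverse Fatou lemma shows that, with probability at least $\epsilon$, infinitely many of these disjoint cells contain an event. This contradicts the hypothesis. So $h$ is halved finitely often, and finitely many cells fill $[M-1,M)$.

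The busy cells have total length at most $2\epsilon$. The complete sum $Y$ over the cells of $[M-1,M)$ satisfies $\mathbb EY^2\le M^2\sum|J|^2\le M^2\epsilon$. The integral of $bu^M$ over a cell equals the corresponding term of $Y$ if no event occurs in its interior, and otherwise differs from it by at most $2M|J|$. Therefore
\[
\mathbb E\,\Big|\int_{M-1}^Mb\,u^M\,dt\Big|\le M\sqrt\epsilon+2M(\epsilon+2\epsilon)\le\frac7{M^2}.
\]
It follows that $\sum_M|\int_{M-1}^Mbu^M\,dt|<\infty$ almost surely. If $u$ is bounded, then $u^M=u$ for all large $M$, and hence $x(M)=M+O(1)$.
\end{proof}

\section{Concluding remarks}\label{sec6}
Adaptive event-triggered regulation of strict-feedback systems does not require a persistent control direction. For the output objective \eqref{goal}, it suffices that the coefficients be measurable, locally bounded and of full row rank almost everywhere, provided that the controller draws one random number independently of them. Without randomization this is impossible. A bounded input, a positive minimum inter-event time and the absence of drift follow under the uniformity conditions of Assumption \ref{as3}.

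These are results on what feedback can achieve. The design monitors the exact state continuously, its transient inputs can be very large, and we have not tested it numerically. Robustness to irregular measurement noise and the extension to output feedback remain open.

\end{document}
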